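\documentclass{amsproc}
\usepackage{amssymb}
\usepackage{amsmath}
\theoremstyle{plain}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\def\conc{\operatorname{conc}}
\def\Re{\operatorname{Re}}
\def\HH{\mathcal{H}}

\begin{document}

\begin{center}
{\large{\bf Controllability of partial differential equations\\
on Euclidean CAT(0) complexes}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\footnotesize{\bf Abstract} We consider the wave equation
on a finite complex of $n$-dimensional Euclidean simplices, for any
$n$. The wave speed is the same in all simplices. Any number of them
may meet at a face, where Kirchhoff conditions are imposed. We prove
exact controllability from an open set, provided that near its
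complement there is a Lipschitz function which is uniformly convex
along rays. Rays reflected at junctions, or diffracted at edges and
vertices, need not be taken into account. We deduce that on a CAT(0)
complex of radius $R$ every state of finite energy is reached by a
Dirichlet boundary control in any time $T>2R$. This carries the
controllability of trees of homogeneous strings over to all
dimensions. Under the same convexity condition, distributed controls
give null controllability of the heat equation and exact
controllability of the Schr\"odinger equation in any positive time.

}

\vskip2mm \noindent{\footnotesize{\bf Classification Numbers}}:
\quad 93B05, 93B07, 35L05, 35A21, 53C23

\section{Introduction.}

Exact controllability of networks of strings is decided by their
topology. Trees are controllable from the boundary: see Lagnese,
Leugering, and Schmidt \cite{LLS} for homogeneous strings, and
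Avdonin and Ivanov \cite[Ch. VII]{AI} for stars of non-homogeneous
ones. Avdonin and Mikhaylov \cite{AM} proved that an arbitrary tree
of non-homogeneous strings is controllable in the time equal to its
diameter, and that one boundary vertex may be left without control if
more time is allowed. Uncontrolled cycles destroy exact
controllability \cite{AI,DZ}. Avdonin and Zhao \cite{AZ} refined the
control time, and Ammari, Duca, Joly, and Le Balc'h \cite{ADJL} gave
a geometric criterion for distributed controls on graphs.

Much less is known when the strings are replaced by membranes or by
bodies of higher dimension. Lagnese \cite{La} and Nicaise \cite{Ni}
treated two-dimensional networks by the multiplier method, which
restricts the position of the junctions or requires additional
controls; see \cite{EIMO} for recent results of this method on
interfaces. The theorem of Bardos, Lebeau, and Rauch \cite{BLR} does
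not apply to networks. A ray splits at every junction and is
diffracted at every corner, and some of its branches typically never
reach the controls. Diffraction has been studied on cones by Cheeger
and Taylor \cite{CT} and by Melrose and Wunsch \cite{MW}, and on
manifolds with corners in \cite{V,MVW}. Baskin and Wunsch \cite{BW}
proved local energy decay on non-trapping conic manifolds which have
no conjugate cone points and no three collinear ones. In these works
on diffraction the space does not branch. We know of no
controllability theorem for branched spaces of dimension greater than
one that is comparable in generality with the theorem on trees.

In this paper we prove such a theorem. Trees are exactly the CAT(0)
graphs, and we show that a finite CAT(0) complex of $n$-dimensional
Euclidean simplices is controllable from its boundary in any time
greater than twice its radius. Nothing else is assumed about the
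junctions and corners. The result follows from a theorem on arbitrary
finite complexes of this kind, whose only geometric hypothesis is the
existence of a function uniformly convex along rays. Only rays
transmitted through junctions or reflected at the boundary enter this
hypothesis.

The proof was suggested by the control time in \cite{AM}. The passage
of a wave through the vertex of a cone is described by a wave that
runs for the time $\pi$ on the link of the vertex \cite{CT}. In a
two-dimensional CAT(0) complex, a ball of radius less than $\pi/2$ in
a link is a tree of diameter less than $\pi$, so by \cite{AM} no wave
stays in it that long. Thus controllability of the links is a local
propagation law for the complex. We turn this observation into an
induction on the dimension. We also use several classical tools:
convex weights (see, e.g. \cite{LTY}), the conformal map of Penrose
\cite{P}, the compactness--uniqueness argument of \cite{BLR}, and the
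extension method of Russell \cite{R}.

We do not treat variable or unequal wave speeds, or the limiting
value of the control time. Our boundary controls reach all states of
finite energy; we do not claim that they reach the larger space
$L_2\times H^{-1}$, as they do on trees. The convexity condition is
shown to be sufficient, and is not claimed to be necessary.

\section{Statement of the problems and main results.}

A {\it Euclidean complex} $\Omega$ of dimension $n\geqslant1$ is a
finite simplicial complex made of Euclidean simplices glued by
isometries, in which every simplex is a face of an $n$-simplex. We
call the closed $n$-simplices {\it cells} and the $(n-1)$-simplices
{\it walls}. A wall is a {\it boundary wall} if it belongs to only
one cell, and an {\it inner wall} otherwise. The union of the
boundary walls is denoted by $\Gamma$, and the intrinsic distance by
$d$.

Each boundary wall is labelled, in an arbitrary way, as a Dirichlet
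or a Neumann wall. We fix a weight $\rho>0$ which is constant in each
cell, and a potential $q\in L_\infty(\Omega)$, $q\geqslant0$. All
integrals over $\Omega$ are taken with respect to $\rho\,dx$. The
norm and the inner product in $\HH=L_{2,\,\rho}(\Omega)$ are denoted
by $\|\cdot\|$ and $(\cdot,\cdot)$, and $\|\cdot\|_U$ is the
$L_2$-norm over a subset $U$.

\subsection{Spectral problem.}

Let $H^1(\Omega)$ consist of the functions of class $H^1$ in each
cell whose traces agree on common walls. Let $\HH_1$ be the subspace
of functions vanishing on the Dirichlet walls, and $\HH_{-1}$ its
dual. We denote by $A$ the self-adjoint operator of the form
$\|\nabla u\|^2$ with domain $\HH_1$. It acts as $-\Delta$ in the
cells. At an inner wall it imposes, in the weak sense, the Kirchhoff
condition
\begin{equation*}
\sum_{\sigma}\rho|_\sigma\,\partial_\sigma u=0,
\end{equation*}
where $\sigma$ runs over the adjacent cells and $\partial_\sigma$ is
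the normal derivative into $\sigma$. The embedding $\HH_1\subset\HH$
is compact. Hence $A+q$ has an orthonormal basis of eigenfunctions
$\phi_k$ with eigenvalues $0\leqslant\lambda_1\leqslant\lambda_2
\leqslant\ldots$

\subsection{Control from an open set.}

\begin{definition}
A ray is a path $\gamma(s)$ of unit speed which is straight inside
the cells and meets the walls only transversally, at their relative
interior points. At an inner wall it passes into any one of the other
adjacent cells. At a boundary wall it returns into the same cell. In
both cases the tangential component of its velocity is preserved.
\end{definition}

Thus a ray is never reflected at an inner wall, and it never meets a
face of codimension two or more.

\begin{definition}
A real function $h$ on an open set $U\subset\Omega$ is called
admissible if it is locally Lipschitz and
\begin{equation}
\label{conv} s\mapsto h(\gamma(s))-s^2\quad\text{is convex}
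\end{equation}
for every ray $\gamma$ in $U$.
\end{definition}

For an open set $\omega\subset\Omega$ with indicator function
$1_\omega$, consider the system
\begin{equation}
\label{wave} u_{tt}+(A+q)u=1_\omega f,\qquad u|_{t=0}=u_t|_{t=0}=0.
\end{equation}

\begin{theorem}
\label{main} Let $Z=\Omega\setminus\omega$ be nonempty, let $h$ be
admissible in a neighborhood of $Z$, and let
\begin{equation*}
T>T_h:=2\bigl(\max_Zh-\min_Zh\bigr)^{1/2}.
\end{equation*}
Then there is a constant $C$ such that all solutions of
$w_{tt}+(A+q)w=0$ with data in $\HH\times\HH_{-1}$ satisfy
\begin{equation}
\label{obs} \|w(0)\|^2+\|w_t(0)\|_{\HH_{-1}}^2\leqslant
C\int_0^T\|w(t)\|_\omega^2\,dt.
\end{equation}
For every $\{a,b\}\in\HH_1\times\HH$ there is a control $f\in
L_2((0,T)\times\omega)$ for which the solution of (\ref{wave})
satisfies $u(T)=a$, $u_t(T)=b$.
\end{theorem}

The heat and Schr\"odinger systems on $\Omega$ are
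\begin{equation}
\label{first} u_t+(A+q)u=1_\omega f,\qquad\qquad
u_t-i(A+q)u=1_\omega f.
\end{equation}

\begin{theorem}
\label{first_main} Suppose that an admissible function exists in a
neighborhood of $\Omega\setminus\omega$. Then for each of the
equations (\ref{first}), every $u(0)\in\HH$, and every $\tau>0$,
there is $f\in L_2((0,\tau)\times\omega)$ such that $u(\tau)=0$.
\end{theorem}

\subsection{Control from the boundary.}

We choose some of the boundary walls, call them {\it controlled}, and
denote their union by $\Gamma_1$. Let $V$ be the space of functions
in $H^1(\Omega)$ that vanish on the uncontrolled Dirichlet walls.
Consider the problem
\begin{equation}
\label{bc} u_{tt}-\Delta u+qu=0,\qquad u|_{\Gamma_1}=f,\qquad
u|_{t=0}=u_t|_{t=0}=0,
\end{equation}
with the same conditions as before on all other walls. A {\it finite
energy solution} is a function $u\in C([0,T];V)\cap C^1([0,T];\HH)$
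with this trace and these initial data, such that
\begin{equation*}
\frac{d^2}{dt^2}(u,\psi)+(\nabla u,\nabla\psi)+(qu,\psi)=0\quad
\text{for all $\psi\in V$ with $\psi|_{\Gamma_1}=0$}.
\end{equation*}
For a given $f$ there is at most one such solution.

\begin{theorem}
\label{bc_main} Let $h$ be a Lipschitz function on $\Omega$ which
satisfies (\ref{conv}) for all rays that do not meet $\Gamma_1$, and
let $T>2(\max h-\min h)^{1/2}$. Then for every $\{a,b\}\in
V\times\HH$ there is $f\in C([0,T];L_2(\Gamma_1))$ such that
(\ref{bc}) has a finite energy solution with $u(T)=a$, $u_t(T)=b$.
\end{theorem}

\subsection{Complexes of nonpositive curvature.}

A geodesic space is CAT(0) if its geodesic triangles are at least as
thin as Euclidean triangles with the same sides. A connected
two-dimensional complex is CAT(0) if and only if it is simply
connected and the angles along every cycle of triangles around a
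vertex add up to at least $2\pi$. Products of trees are examples in
every dimension. For these facts and for Gromov's general criterion
see \cite[Ch. II.1, II.5]{BH}.

\begin{theorem}
\label{cat} (a) Let $\Omega$ be CAT(0), let $o\in\Omega$, and put
$R=\max_{x\in\Omega}d(o,x)$. Suppose that every boundary wall not
containing $o$ is controlled. Then the conclusion of Theorem
\ref{bc_main} holds for all $T>2R$. For every open
$\omega\supset\Gamma_1$, the conclusions of Theorem \ref{main} (with
$T>2R$) and of Theorem \ref{first_main} hold as well.

(b) Let $\Omega$ be connected and locally CAT(0). Suppose that
$\omega\supset\Gamma$ is open and that all loops in some neighborhood
of $\Omega\setminus\omega$ are contractible in $\Omega$. Then the
conclusions of Theorem \ref{main} (with $T$ large) and of Theorem
\ref{first_main} hold.
\end{theorem}

If $\Omega$ is a tree and $o$ is its center, then $2R$ is the
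diameter. If $o$ is a boundary vertex, then this vertex needs no
control. These two choices give the two control times of \cite{AM}.

\begin{remark}
The bound $2R$ cannot be lowered in general, and the CAT(0) condition
cannot be replaced by contractibility. Let $\rho=1$ and $q=0$. By
interior propagation of singularities, controllability fails if a
geodesic of length $T$ lies in the smooth part of
$\Omega\setminus\Gamma$. In a solid cube with center $o$ this happens
for every $T<2R$. On the surface of a cube with one face removed it
happens for every $T$.
\end{remark}

\section{Auxiliary results.}

The induction also involves {\it spherical complexes}, which are made
of geodesic simplices of the unit sphere. Their walls, weights,
labels, and operator $A$ are defined as above. A spherical complex of
dimension zero is a nonempty finite set. Complexes need not be
connected. A subdivision does not change $A$ and creates no new rays,
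so we subdivide freely.

\subsection{Links and convex functions.}

Let $p$ be a point of a Euclidean or spherical complex of dimension
$n$. After a subdivision, $p$ is a vertex. The unit tangent vectors
at $p$ form the {\it link} $L_p$. It is a spherical complex of
dimension $n-1$, and it inherits the weights and the labels. Points
near $p$ are written in polar coordinates as $[r,\theta]$, $\theta\in
L_p$. The metric is $dr^2+r^2d\theta^2$ in the Euclidean case and
$dr^2+\sin^2r\,d\theta^2$ in the spherical one.

For a spherical complex $L$, let $C(L)$ be the cone over $L$ with the
metric $dr^2+r^2d\theta^2$. Its cells are the cones over the cells of
$L$, and its rays are given by Definition 1.

\begin{definition}
A real function $y$ on $L$ is called convex if $r\,y(\theta)$ is
Lipschitz on $C(L)$ and convex along all rays of $C(L)$.
\end{definition}

If $\dim L=0$, this means that $y(\theta)+y(\theta')\geqslant0$ for
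$\theta\ne\theta'$, and that $y\geqslant0$ when $L$ is a single
point.

\begin{lemma}
\label{tangent} (a) If $h$ is admissible near $p$, there is a convex
function $h_p$ on $L_p$ such that, for small $\delta>0$ and all
$\theta$,
\begin{equation*}
h([\delta,\theta])\geqslant h(p)+\delta h_p(\theta)+\delta^2.
\end{equation*}
(b) If $y$ is convex on $L$, $\dim L\geqslant1$, and $p\in L$, there
is a convex function $y_p$ on $L_p$ such that, for small $\delta>0$
and all $\theta$,
\begin{equation*}
y([\delta,\theta])\geqslant y(p)\cos\delta+y_p(\theta)\sin\delta.
\end{equation*}
\end{lemma}

\begin{proof}
Let $k(r,\theta)$ be Lipschitz and convex along rays in a ball about
the apex of $C(L_p)$. By continuity it is convex on the part of each
cell lying in the ball. The functions $(k(sr,\theta)-k(0))/s$ are
uniformly Lipschitz and convex along rays, and they decrease as
$s\downarrow0$. Their limit is therefore $r\,k'(\theta)$ with $k'$
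convex, and $k(r,\theta)\geqslant k(0)+r\,k'(\theta)$.

For (a) take $k=h-r^2$. It is convex along rays near $p$: all walls
there contain $p$, so $r^2-s^2$ is affine in $s$ along a ray.

For (b) take $k(\tan\delta,\theta)=y([\delta,\theta])/\cos\delta$.
This is the restriction of the homogeneous extension of $y$ to the
section of $C(L)$ through $(1,p)$ orthogonal to the generator over
$p$. Near $(1,p)$ the section is isometric to a neighborhood of the
apex of $C(L_p)$ and is orthogonal to the walls. Hence its rays are
rays of $C(L)$.
\end{proof}

\begin{lemma}
\label{uc} (a) If $y$ is convex on $L$, $\dim L\geqslant1$, then no
eigenfunction of $A$ on $L$ has its support in $\{y<0\}$.

(b) If $h$ is admissible in $U\subset\Omega$, then no eigenfunction
of $A+q$ has its support in $U$.
\end{lemma}

\begin{proof}
First, a convex function on any spherical complex has a nonnegative
maximum. This is clear in dimension zero. In higher dimension, let
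$p$ be a maximum point. By induction $y_p(\theta)\geqslant0$ for some
$\theta$. Lemma \ref{tangent}(b) then gives $y(p)\geqslant
y(p)\cos\delta$, so $y(p)\geqslant0$. It follows from this and Lemma
\ref{tangent}(a) that an admissible function has no local maximum.

Let $K$ be the support of an eigenfunction $\phi$. By elliptic unique
continuation \cite[Sec. 17.2]{H}, $K$ is a union of cells. Suppose
that an inner wall of the whole complex belongs to just one cell
$\sigma$ of $K$. Then $\phi$ vanishes on all other cells at this
wall. Hence the extension of $\phi|_\sigma$ by zero across the wall
is locally a weak $H^1$ solution of the eigenvalue equation. Unique
continuation gives $\phi|_\sigma=0$, which is false.

So every boundary wall of the complex $K$ is a boundary wall of the
whole complex. Passing to $K$, or to $C(K)$, therefore creates no new
rays. Thus $y$ is convex on $K$ in case (a), and $h$ is admissible on
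all of the compact complex $K$ if $K\subset U$ in case (b). The first
paragraph, applied to $K$, proves both assertions.
\end{proof}

\subsection{Concentration of energy.}

In this subsection the complex is Euclidean or spherical. Let $u$ be
an {\it energy solution} of $u_{tt}+(A+q)u=F$ with $F\in L_2$, that
is, $\{u,u_t\}$ is continuous in $\HH_1\times\HH$. Put
$e(u)=|u_t|^2+|\nabla u|^2+q|u|^2$. For a real Lipschitz function
$\chi(t,x)$,
\begin{equation}
\label{flux} \frac{d}{dt}\int\chi\,e(u)=\int\Bigl(\chi_t\,e(u)
-2\Re\bar u_t\,\nabla\chi\cdot\nabla u+2\chi\Re F\bar u_t\Bigr).
\end{equation}
For finite sums of eigenfunctions this follows by testing the
equation with $\chi u_t\in\HH_1$, and the general case follows by
density. Let $K^s$ be the closed $s$-neighborhood of a closed set
$K$. Taking for $\chi(s,x)$ nonincreasing functions of
$d(x,K)-|t-s|$, we obtain the usual local estimate
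\begin{equation}
\label{speed} \Bigl(\int_Ke(u(t))\Bigr)^{1/2}\leqslant
\Bigl(\int_{K^{|t-t_0|}}e(u(t_0))\Bigr)^{1/2}
+\Bigl|\int_{t_0}^t\|F(s)\|_{K^{|t-s|}}\,ds\Bigr|.
\end{equation}
In particular, supports propagate with speed at most one.

\begin{definition}
A null sequence is a sequence of solutions $u_j$ of
$u_{tt}+(A+q)u=0$ whose Cauchy data tend to zero weakly in
$\HH_1\times\HH$. Its concentration set $S$ consists of the points
$(t,x)$ such that $\int_Ue(u_j(t))\not\to0$ for every neighborhood
$U$ of $x$. We write $S_t=\{x:(t,x)\in S\}$.
\end{definition}

For a null sequence, $\|u_j(t)\|\to0$ for every $t$. By
(\ref{speed}), a point lies outside $S$ if and only if $u_j\to0$ in
$H^1$ of a space-time neighborhood of it. Thus $S$ is closed. If the
energies do not tend to zero, then no $S_t$ is empty.

For a sequence $f_j\rightharpoonup0$ in $\HH$, we denote by
$\conc(f_j)$ the set of points $x$ such that $\|f_j\|_U\not\to0$ for
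every neighborhood $U$ of $x$.

\begin{lemma}
\label{local} (a) If $u_j$ is a null sequence and
$\partial_tu_j\to0$ in $L_2$ near $(t,x)$, then $(t,x)\notin S$.

(b) Let $\Lambda=(A+c)^{1/2}$ with a constant $c>0$. If
$f_j\rightharpoonup0$ in $\HH$ and $\chi(x)$ is real and Lipschitz,
then
\begin{equation}
\label{pseudo} \|\chi\nabla\Lambda^{-1}f_j\|-\|\chi f_j\|\to0.
\end{equation}
If $f_j^\pm\rightharpoonup0$, then for the null sequence
$u_j=\Lambda^{-1}(e^{it\Lambda}f_j^++e^{-it\Lambda}f_j^-)$,
\begin{equation}
\label{slice}
S_t=\conc(e^{it\Lambda}f_j^+)\cup\conc(e^{-it\Lambda}f_j^-).
\end{equation}
\end{lemma}

\begin{proof}
(a) Test the equation with $\chi^2u_j$, where $\chi$ is a Lipschitz
cutoff near $(t,x)$. This gives $\iint\chi^2(|\nabla
u_j|^2-|\partial_tu_j|^2)\to0$.

(b) Put $G_s=(\Lambda^2+s^2)^{-1}$. For $v\in\HH_1$ we have $\Lambda
v=\frac2\pi\int_0^\infty(1-s^2G_s)v\,ds$. Computing $[G_s,\chi]$ by
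means of the form of $A$, we get for $w\in\HH$
\begin{equation*}
([\Lambda,\chi]v,w)=\frac2\pi\int_0^\infty\Bigl\{
\bigl((s^2G_sv)\nabla\chi,\nabla G_sw\bigr)-
\bigl(\nabla G_sv,(s^2G_sw)\nabla\chi\bigr)\Bigr\}\,ds.
\end{equation*}
In the first term write $s^2G_sv=v-\Lambda^2G_sv$. The contribution
of $v$ equals $(v\nabla\chi,\nabla\Lambda^{-1}w)$. For the rest, the
spectral theorem gives
\begin{gather*}
\|\Lambda^2G_sv\|\leqslant C(1+s)^{-1/2}\|\Lambda^{1/2}v\|,\qquad
\|\nabla G_sw\|\leqslant C(1+s)^{-1}\|w\|,\\
\|\nabla G_sv\|\leqslant C(1+s)^{-3/2}\|\Lambda^{1/2}v\|,\qquad
\|s^2G_sw\|\leqslant\|w\|.
\end{gather*}
Hence $\|[\Lambda,\chi]v\|\leqslant C\|\Lambda^{1/2}v\|$. For
$v_j=\Lambda^{-1}f_j$ we have $\|\Lambda^{1/2}v_j\|\to0$ by
compactness, so
\begin{equation*}
\|\chi f_j\|=\|\Lambda(\chi v_j)\|+o(1)=\|\chi\nabla v_j\|+o(1).
\end{equation*}
This is (\ref{pseudo}). Together with the parallelogram identity it
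yields
\begin{equation*}
\int\chi^2e(u_j(t))=2\|\chi e^{it\Lambda}f_j^+\|^2+2\|\chi
e^{-it\Lambda}f_j^-\|^2+o(1),
\end{equation*}
which proves (\ref{slice}).
\end{proof}

\subsection{The spherical suspension.}

Let $L$ be a spherical complex of dimension $n-1$. Its suspension
$\Sigma L$ is $[0,\pi]\times L$ with the metric
$dr^2+\sin^2r\,d\theta^2$, each of the sets $\{r=0\}$ and $\{r=\pi\}$
being collapsed to a point. It is a spherical complex of dimension
$n$ with the weights and labels of $L$. (If $n=1$ and $L=L_p$ is a
single point, both ends of $\Sigma L$ receive the label of $p$.) The
next lemma reduces local questions to this model.

\begin{lemma}
\label{transfer} Let $S$ be the concentration set of a null sequence
$u_j$ on a complex of dimension $n$, and let $p$ be a point of the
complex. Identify a neighborhood of $(0,p)$ with a neighborhood of
the point $t'=r'=0$ of $\mathbb{R}\times\Sigma L_p$ by keeping
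$\theta$ and setting $t=t'$, $r=r'$ in the spherical case, and
\begin{equation}
\label{penrose} t\pm r=2\tan\frac{t'\pm r'}{2}
\end{equation}
in the Euclidean case. Then near $(0,p)$ the set $S$ coincides with
the concentration set of a null sequence on $\Sigma L_p$ with the
potential $c_n=(n-1)^2/4$.
\end{lemma}

\begin{proof}
The map (\ref{penrose}) is a smooth diffeomorphism on each cell, and
\begin{equation*}
-dt^2+dr^2+r^2d\theta^2=\mu^2(-dt'^2+dr'^2+\sin^2r'\,d\theta^2),\qquad
\mu=\frac{2}{\cos t'+\cos r'}.
\end{equation*}
Put $m=\mu^{(n-1)/2}$ in the Euclidean case and $m=1$ in the
spherical one, and drop the primes. Let $\langle\cdot,\cdot\rangle$
be the Lorentz product on $\mathbb{R}\times\Sigma L_p$. In the new
variables, the principal part of the weak form of the equation has
the integrand
\begin{equation*}
m^2\langle du,d\psi\rangle=\langle d(mu),d(m\psi)\rangle-\langle
dm,d(mu\psi)\rangle.
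\end{equation*}
Near $r=0$ the gradient of a function of $(t,r)$ is tangent to all
walls. So the last term can be integrated by parts in each cell
without boundary terms. It follows that $v_j=mu_j$ solves
$(\partial_t^2+A+c_n)v_j=Qv_j$ weakly in some region $|t|,\,r<
4\varepsilon$, with a bounded function $Q$. In this region $v_j$ is
bounded in $H^1$ and tends to zero in $L_2$.

Let $\zeta(r)$ be smooth, equal to $1$ for $r\leqslant3\varepsilon$,
and supported in $r<4\varepsilon$. For the same reason of tangency,
$z_j=\zeta v_j$ is a weak solution on $\Sigma L_p$, for
$|t|<4\varepsilon$, of
\begin{equation*}
(\partial_t^2+A+c_n)z_j=F_j:=\zeta
Qv_j-2\zeta'\partial_rv_j-(\Delta\zeta)v_j.
\end{equation*}
The $F_j$ are bounded in $L_2$ and tend to zero in $L_2$ on
$\{r\leqslant3\varepsilon\}$. Expansion in eigenfunctions shows that
$z_j$ is given by Duhamel's formula. Starting from an instant at
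which $\{z_j,\partial_tz_j\}$ has at most its average norm, we see
that the $z_j$ are uniformly bounded energy solutions. Each Fourier
coefficient of $z_j$ is bounded in $H^2$ and tends to zero in $L_2$
as a function of $t$, so it tends to zero in $C^1$. Thus the data of
$z_j$ at $t=0$ tend to zero weakly.

The solutions $u_j'$ of the homogeneous equation with these data form
a null sequence. By (\ref{speed}), $z_j-u_j'\to0$ in $H^1$ on
$\{|t|+r<3\varepsilon\}$.
\end{proof}

Now let $n\geqslant2$. We introduce the operators
\begin{equation*}
\nu=\Bigl(A_L+\frac{(n-2)^2}{4}\Bigr)^{1/2},\qquad
N=\Bigl(A_{\Sigma L}+\frac{(n-1)^2}{4}\Bigr)^{1/2},
\end{equation*}
where $\nu$ acts on functions on $\Sigma L$ in the variable $\theta$.
Let $P$ be the reflection $r\mapsto\pi-r$, and let $X$ be
multiplication by $\cos r$. We denote the gradient on $L$ by
$\nabla_\theta$, so that $|\nabla v|^2=|\partial_rv|^2+
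|\nabla_\theta v|^2/\sin^2r$. Formula (\ref{scat}) below is the
compact analog of the scattering formula for a cone \cite{CT}.

\begin{lemma}
\label{model} For $n\geqslant2$,
\begin{gather}
e^{i\pi N}=iPe^{i\pi\nu},\label{scat}\\
e^{itN}Xe^{-itN}=X\cos t+Y\sin t,\qquad
Y=i\Bigl(\sin r\,\partial_r+\frac{n-1}{2}\cos r\Bigr)N^{-1}.
\label{egorov}
\end{gather}
For $v\in\HH_1$, the norm $\|\nabla_\theta e^{itN}v\|$ does not
depend on $t$.
\end{lemma}

\begin{proof}
Let $\varphi_m$ be an orthonormal basis on $L$ with
$\nu\varphi_m=\nu_m\varphi_m$. Put
\begin{equation*}
\Phi_{km}=(\sin r)^{\nu_m-(n-2)/2}\,C_k^{\nu_m+1/2}(\cos r)\,
\varphi_m(\theta),\qquad k=0,1,\ldots,
\end{equation*}
where $C_k^\lambda$ are the Gegenbauer polynomials
\cite[Sec. 4.7]{Sz}. These functions form an orthogonal basis in
$L_2(\Sigma L)$. They belong to $\HH_1$, since the exponent of $\sin
r$ is nonnegative and vanishes only when $\nabla_\theta\varphi_m=0$.

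By Gegenbauer's equation, $N^2\Phi_{km}=(k+\nu_m+\frac12)^2\Phi_{km}$
holds weakly for test functions in $\HH_1$ that vanish near $r=0$ and
$r=\pi$. For $n\geqslant2$ such test functions are dense in $\HH_1$,
as one sees by truncation and multiplication by radial logarithmic
cutoffs. Thus $N\Phi_{km}=(k+\nu_m+\frac12)\Phi_{km}$. Since
$P\Phi_{km}=(-1)^k\Phi_{km}$, we get (\ref{scat}). The last assertion
of the lemma holds because $A_L$ is diagonal in the same basis.

The three-term recurrence gives $X=J+J^*$, where $J$ is bounded and
maps $\Phi_{km}$ to a multiple of $\Phi_{k+1,m}$. Hence
$e^{itN}Xe^{-itN}=e^{it}J+e^{-it}J^*$, which is the first formula in
(\ref{egorov}) with $Y=i(J-J^*)$. On the basis functions we have both
\begin{equation*}
[N^2,X]=2(J-J^*)N+X\quad\text{and}\quad
[N^2,X]=2\sin r\,\partial_r+nX.
\end{equation*}
Comparing the two expressions gives the formula for $Y$.
\end{proof}

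\section{Propagation of energy through a singular point.}

Theorem \ref{main} rests on the following two statements, which we
prove together.

\begin{proposition}
\label{prop} Let $S$ be the concentration set of a null sequence on a
Euclidean or spherical complex of dimension $n\geqslant1$. Let
$(t_0,p)\in S$, and let $y$ be a convex function on $L_p$. Then for
every sufficiently small $\delta>0$ there are $\theta_+,\theta_-\in
L_p$ such that
\begin{equation*}
[\delta,\theta_+]\in S_{t_0+\delta},\qquad[\delta,\theta_-]\in
S_{t_0-\delta},\qquad y(\theta_+)+y(\theta_-)\geqslant0.
\end{equation*}
\end{proposition}

\begin{proposition}
\label{two} Let $y$ be a convex function on a spherical complex $L$
of dimension $n\geqslant1$. Let $\nu=(A_L+c)^{1/2}$ with a constant
$c\geqslant0$, and let $b_-+b_+<0$. Then there is a constant $C$ such
that
\begin{equation}
\label{two_ineq} \|f\|^2\leqslant C\bigl(\|f\|^2_{\{y>b_-\}}+
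\|e^{i\pi\nu}f\|^2_{\{y>b_+\}}\bigr),\qquad f\in L_2(L).
\end{equation}
\end{proposition}

We prove Proposition \ref{prop} in dimension one. We then show that
Proposition \ref{prop} in dimension $n$ implies Proposition \ref{two}
in dimension $n$, and that the latter implies Proposition \ref{prop}
in dimension $n+1$.

The map (\ref{penrose}) takes the points $t'=\pm\delta'$,
$r'=\delta'$ to $t=\pm\delta$, $r=\delta$ with $\delta=\tan\delta'$.
By Lemma \ref{transfer}, in proving Proposition \ref{prop} we may
therefore assume that the complex is $\Sigma L$, that $p$ is the
point $r=0$, and that $t_0=0$, $q=(n-1)^2/4$. We fix $0<\delta<\pi/2$
and introduce the compact sets
\begin{equation*}
D_\pm=\{\theta\in L:[\delta,\theta]\in S_{\pm\delta}\}.
\end{equation*}

\subsection{Proposition \ref{prop} in dimension one.}

On the edge $\theta$ we have
\begin{equation*}
\partial_tu_j=\alpha_{j\theta}(t-r)+\beta_{j\theta}(t+r),\qquad
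\partial_ru_j=-\alpha_{j\theta}(t-r)+\beta_{j\theta}(t+r).
\end{equation*}
Call a sequence of functions negligible if it tends to zero in $L_2$
near $0$. The sequence $\alpha_{j\theta}$ is negligible for
$\theta\notin D_+$, and $\beta_{j\theta}$ is negligible for
$\theta\notin D_-$. Since $(0,p)\in S$, not all of these sequences
are negligible.

If $L$ is a single point, then
$\alpha_{j\theta}=\pm\beta_{j\theta}$. So $D_+=D_-=L$, and
$y\geqslant0$ by convexity. Otherwise, the conditions at $p$ say that
$\alpha_{j\theta}+\beta_{j\theta}$ does not depend on $\theta$ and
that $\sum_\theta\rho_\theta(\alpha_{j\theta}-\beta_{j\theta})=0$.
They would make all the sequences negligible if one of the sets
$D_\pm$ were empty, or if both consisted of the same single point.
Hence we can choose $\theta_\pm\in D_\pm$ with $\theta_+\ne\theta_-$.
Then $y(\theta_+)+y(\theta_-)\geqslant0$.

\subsection{Proposition \ref{prop} implies Proposition \ref{two} in
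the same dimension.}

{\it Step 1.} We show that the right-hand side of (\ref{two_ineq})
cannot tend to zero along a sequence $f_j\rightharpoonup0$ with
$\|f_j\|=1$. Suppose that it does. Put $\Lambda=(A_L+1)^{1/2}$, and
let $S$ be the concentration set of $\Lambda^{-1}e^{it\Lambda}f_j$.
The operator $e^{i\pi\nu}-e^{i\pi\Lambda}$ is compact. By
(\ref{slice}), all $S_t$ are nonempty, and
\begin{equation*}
S_0\subset\{y\leqslant b_-\},\qquad S_\pi\subset\{y\leqslant b_+\}.
\end{equation*}

Choose $0<\varepsilon<-(b_-+b_+)/2$ and put
$g_0(t)=-\varepsilon+\frac12(b_--b_+)\cos t$. Then $g_0(0)>b_-$ and
$g_0(\pi)>b_+$. Since $S$ is closed, the function
$(y(x)-g_0(t))/\sin t$ on $S\cap\{0<t<\pi\}$ tends to $-\infty$ as
$t\to0$ and as $t\to\pi$. It therefore attains its maximum $M$ at
some point $(t_0,p)$. For $g=g_0+M\sin t$ we have
\begin{equation*}
y(x)\leqslant g(t)\quad\text{on $S\cap\{0<t<\pi\}$},\qquad
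y(p)=g(t_0).
\end{equation*}

Apply Proposition \ref{prop} at $(t_0,p)$ to the function $y_p$ of
Lemma \ref{tangent}(b). For small $\delta$ we obtain
\begin{align*}
2g(t_0)\cos\delta&\leqslant y([\delta,\theta_+])+y([\delta,\theta_-])
\leqslant g(t_0+\delta)+g(t_0-\delta)\\
&=2g(t_0)\cos\delta-2\varepsilon(1-\cos\delta),
\end{align*}
which is a contradiction.

{\it Step 2.} Let $\mathcal{N}(b_-,b_+)$ be the space of those $f$
for which the right-hand side of (\ref{two_ineq}) vanishes. By Step 1
it contains no infinite orthonormal sequence. So it has finite
dimension whenever $b_-+b_+<0$.

If (\ref{two_ineq}) fails, there is a normalized, weakly convergent
sequence along which the right-hand side tends to zero. Its limit $f$
lies in $\mathcal{N}(b_-,b_+)$, and $f\ne0$ by Step 1. Take
$b'_\pm>b_\pm$ with $b'_-+b'_+<0$. The operator $\cos(s\nu)$ commutes
with $e^{i\pi\nu}$ and enlarges supports by at most $|s|$. Hence, for
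small $s_0>0$, the functions
\begin{equation*}
f^\psi=\int\psi(s)\cos(s\nu)f\,ds,\qquad\psi\in C_0^\infty(-s_0,s_0),
\end{equation*}
form a nonzero subspace of $\mathcal{N}(b'_-,b'_+)$. This
finite-dimensional subspace is invariant under $\nu^2$, because
$\nu^2f^\psi=-f^{\psi''}$. So it contains an eigenfunction $\varphi$
of $A_L$. Since $e^{i\pi\nu}\varphi$ is a nonzero multiple of
$\varphi$, we have $y\leqslant\min(b'_-,b'_+)<0$ on the support of
$\varphi$. This contradicts Lemma \ref{uc}(a).

\subsection{Proposition \ref{two} in dimension $n-1$ implies
Proposition \ref{prop} in dimension $n$.}

Here $n\geqslant2$. We first extract from the null sequence a part
that focuses exactly at $p$. This requires care, since on a branched
space a cutoff may destroy cancellations between rays and so enlarge
$S$. Radial cutoffs turn out not to do so.

{\it Step 1. Radial cutoffs.} Write
$u_j=N^{-1}(e^{itN}f_j^++e^{-itN}f_j^-)$. Replacing $u_j$ by $\bar
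u_j$ if necessary, we obtain from (\ref{slice}) a sequence
$f_j\rightharpoonup0$ with
\begin{equation*}
p\in\conc(f_j),\qquad\conc(e^{itN}f_j)\subset S_t\quad\text{for all
$t$}.
\end{equation*}
By (\ref{pseudo}), the operator $Y$ does not enlarge the set $\conc$
of a weakly null sequence, and neither does $X$. By (\ref{egorov}),
\begin{equation*}
e^{itN}X^kf_j=(X\cos t+Y\sin t)^ke^{itN}f_j.
\end{equation*}
Hence, if $\chi(r)$ is a polynomial in $\cos r$,
\begin{equation}
\label{cut} \|e^{itN}\chi f_j\|_K\to0\quad\text{for every compact $K$
disjoint from $S_t$}.
\end{equation}
By uniform approximation, (\ref{cut}) holds for every continuous
$\chi(r)$.

For each $l\geqslant1$, choose a continuous $\chi_l(r)$ equal to $1$
near $r=0$ and supported in $r\leqslant1/l$. Then
$\limsup_j\|\chi_lf_j\|>0$. By (\ref{cut}), we can choose $j=j(l)$ so
that $g_l=\chi_lf_j/\|\chi_lf_j\|$ has the following property, for
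both signs: the norm of $e^{\pm i\delta N}g_l$ outside the
$1/l$-neighborhood of $S_{\pm\delta}$ is at most $1/l$. Thus
$g_l\rightharpoonup0$ and
\begin{equation}
\label{focus} \|g_l\|=1,\qquad\operatorname{supp}g_l\subset
\{r\leqslant1/l\},\qquad\conc(e^{\pm i\delta N}g_l)\subset
S_{\pm\delta}.
\end{equation}

{\it Step 2. The focusing wave moves radially.} Consider the null
sequence $v_l=N^{-1}e^{itN}g_l$. By (\ref{pseudo}) with $\chi=\sin
r$, we have $\|\sin r\,\nabla N^{-1}g_l\|\to0$. Therefore
$\|Yg_l\|\to0$, and by Lemma \ref{model}
\begin{equation}
\label{angular} \|\nabla_\theta v_l(t)\|=\|\nabla_\theta
N^{-1}g_l\|\to0.
\end{equation}
Moreover, (\ref{egorov}) gives
\begin{equation*}
\|(\cos r-\cos t)e^{itN}g_l\|\leqslant\|(X-1)g_l\|+\|Yg_l\|\to0.
\end{equation*}
By (\ref{slice}), at a time $|t|\leqslant\pi$ the sequence $v_l$
concentrates only on $\{r=|t|\}$. By (\ref{focus}), at the times
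$\pm\delta$ it concentrates only at points $[\delta,\theta]$ with
$\theta\in D_\pm$. In particular, $D_+$ and $D_-$ are nonempty.

Suppose that the proposition is false for our $\delta$. Then there
are numbers $b_\pm>\max_{D_\pm}y$ with $b_-+b_+<0$. We claim that
\begin{equation}
\label{equator} \|e^{\pm i\pi N/2}g_l\|_{\{y(\theta)>b_\pm\}}\to0.
\end{equation}
Take a Lipschitz function $\xi(\theta)\geqslant0$ that vanishes near
$D_+$ and equals $1$ on $\{y>b_+\}$. Take $\eta\in
C_0^\infty(0,\pi)$, $\eta\geqslant0$, equal to $1$ near
$[\delta,\pi/2]$. Put
\begin{equation*}
I_l(t)=\int\eta(r)\,\xi(\theta)\,e(v_l(t)).
\end{equation*}
Then $I_l(\delta)\to0$. The energies of $v_l$ are bounded, so
(\ref{flux}) gives
\begin{equation*}
|I_l'(t)|\leqslant C\int|\eta'(r)|\,e(v_l(t))+C\|\nabla_\theta
v_l(t)\|.
\end{equation*}
The right-hand side is uniformly bounded. It tends to zero for each
$t\in[\delta,\pi/2]$, by (\ref{angular}) and because $\eta'$ vanishes
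near $r=t$. Hence $I_l(\pi/2)\to0$. Since
$|\partial_tv_l|=|e^{itN}g_l|$ and $\eta=1$ near $r=\pi/2$, this
proves (\ref{equator}) with the upper sign. The same argument on
$[-\pi/2,-\delta]$ proves it with the lower sign.

{\it Step 3. Passage through the vertex.} Put $w_l=e^{-i\pi N/2}g_l$.
By (\ref{scat}), $e^{i\pi N/2}g_l=iPe^{i\pi\nu}w_l$. The reflection
$P$ preserves $\theta$ and the measure, so (\ref{equator}) says that
\begin{equation*}
\|w_l\|_{\{y>b_-\}}\to0,\qquad\|e^{i\pi\nu}w_l\|_{\{y>b_+\}}\to0.
\end{equation*}
Apply (\ref{two_ineq}) on $L$ to $w_l(r,\cdot)$ and integrate with
respect to $\sin^{n-1}r\,dr$. We obtain $\|w_l\|\to0$, whereas
$\|w_l\|=1$. This contradiction completes the induction. Propositions
\ref{prop} and \ref{two} are proved.

\section{Proof of Theorems \ref{main} and \ref{first_main}.}

{\it Step 1.} Let $T>T_h$. We show that the right-hand side of
(\ref{obs}) cannot tend to zero along a sequence of solutions $w_j$
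whose data are normalized and weakly null in $\HH\times\HH_{-1}$.

Suppose that it does. The components of the data in the
finite-dimensional kernel of $A+q$ tend to zero, and we discard them.
Then $w_j=\partial_tu_j$, where $u_j$ is the solution with the data
$\{-(A+q)^{-1}\partial_tw_j(0),\,w_j(0)\}$. The $u_j$ form a null
sequence whose energies are bounded below, so all the sets $S_t$ are
nonempty. By Lemma \ref{local}(a), $S_t\subset Z$ for $0<t<T$.

Choose $0<\tau<T/2$ and $0<\kappa<1$ with
$\kappa\tau^2>\max_Zh-\min_Zh$. The function
\begin{equation*}
\Psi(t,x)=h(x)-\kappa(t-T/2)^2
\end{equation*}
attains its maximum over the compact set
$S\cap\{|t-T/2|\leqslant\tau\}$ at a point $(t_0,p)$. On this set we
have $\Psi\geqslant\min_Zh$ for $t=T/2$, and $\Psi<\min_Zh$ for
$|t-T/2|=\tau$. Thus $|t_0-T/2|<\tau$.

Apply Proposition \ref{prop} at $(t_0,p)$ to the function $h_p$ of
Lemma \ref{tangent}(a). For small $\delta$ it gives two points
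$z_\pm=(t_0\pm\delta,[\delta,\theta_\pm])$ of the same compact set
with
\begin{equation*}
\Psi(z_+)+\Psi(z_-)\geqslant2\Psi(t_0,p)+2(1-\kappa)\delta^2.
\end{equation*}
This contradicts the choice of $(t_0,p)$.

{\it Step 2.} Suppose that (\ref{obs}) fails for some $T>T_h$.
Passing to a weak limit and using Step 1, we find a nonzero solution
$w$ that vanishes on $(0,T)\times\omega$. Fix $T'\in(T_h,T)$. By Step
1, the solutions vanishing on $(0,T')\times\omega$ form a space of
finite dimension. The functions
\begin{equation*}
\int\psi(s)\,w(t+s)\,ds,\qquad\psi\in C_0^\infty(0,T-T'),
\end{equation*}
form a nonzero subspace of it which is invariant under $\partial_t$.
An eigenvector of $\partial_t$ in this subspace has the form
$e^{zt}\phi(x)$, where $\phi$ is an eigenfunction of $A+q$ that
vanishes in $\omega$. Its support lies in $Z$, contrary to Lemma
\ref{uc}(b). This proves (\ref{obs}).

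Inequality (\ref{obs}) says that the adjoint of the bounded operator
$f\mapsto\{u(T),u_t(T)\}$, acting from $L_2((0,T)\times\omega)$ to
$\HH_1\times\HH$, is bounded below. So this operator is onto. Theorem
\ref{main} is proved.

\medskip

For Theorem \ref{first_main} we use two results of Miller, as is done
for trees in \cite{AM}. We need them only in the following case. Let
$\mathcal{A}$ be self-adjoint and positive definite in a Hilbert
space $H$, and let $B$ be a bounded control operator with values in
$H$. Suppose that $u_{tt}+\mathcal{A}u=Bf$ is exactly controllable in
$D(\mathcal{A}^{1/2})\times H$ in some time. Then, in every positive
time, $u_t-i\mathcal{A}u=Bf$ is exactly controllable in $H$
\cite[Theorem 3.1]{M1}, and $u_t+\mathcal{A}u=Bf$ is null
controllable in $H$ \cite{M2}.

Take $\mathcal{A}=A+q+1$ and $B=1_\omega$. Removing a point from
$\omega$ if $\omega=\Omega$, and using the squared distance to it as
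$h$, we may assume that $Z$ is nonempty. The hypothesis then holds by
Theorem \ref{main} with the potential $q+1$. Multiplying $u$ and $f$
by $e^{-it}$ or by $e^{t}$, respectively, removes the added constant.
Theorem \ref{first_main} is proved.

\medskip

Expanding $w$ in (\ref{obs}) in eigenfunctions, we obtain a statement
about vector exponentials. As in \cite{AI}, a family is an
$\mathcal{L}$-basis if it is a Riesz basis in the closure of its
span.

\begin{corollary}
Under the hypotheses of Theorem \ref{main}, if $\lambda_1>0$, the
family $\{\phi_k|_\omega\,e^{\pm i\sqrt{\lambda_k}t}\}_{k\in
\mathbb{N}}$ is an $\mathcal{L}$-basis in $L_2((0,T)\times\omega)$.
In particular, $\inf_k\|\phi_k\|_\omega>0$.
\end{corollary}

\section{Proof of Theorems \ref{bc_main} and \ref{cat}.}

To prove Theorem \ref{bc_main} we enlarge the complex. Let $W$ be a
controlled wall and $\sigma$ its cell. Choose Cartesian coordinates
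$x=(x',x_n)$ in which $W\subset\{x_n=0\}$ and
$\sigma\subset\{x_n\leqslant0\}$. In a separate copy of
$\mathbb{R}^n$ take a cube $Q_W$ that contains $W$ in its interior,
and glue it to $\Omega$ along $W$ only. Put $\rho=1$ and $q=0$ in
$Q_W$, and impose the Dirichlet condition on $\partial Q_W$.

Doing this for all controlled walls and triangulating, we obtain a
Euclidean complex $\widetilde\Omega$ in which three sheets meet along
each $W$. The set $\omega=\widetilde\Omega\setminus\Omega$ is open,
and its complement is $Z=\Omega$.

Next we extend $h$. The function $h-|x|^2$ is convex on $\sigma$ and
Lipschitz there with some constant $M$. Extend it to a convex
function $k$ on $\mathbb{R}^n$ with the same constant, and put
\begin{equation*}
h(x)=|x|^2+k(x',0)+M|x_n|,\qquad x\in Q_W.
\end{equation*}
The extended function is Lipschitz on $\widetilde\Omega$, and
$h-|x|^2$ is convex in $Q_W$. Consider a ray that passes between
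$\sigma$ and one half of $Q_W$. By symmetry we may take this half to
be $\{x_n\geqslant0\}$, so that the ray is straight in the
coordinates $x$. On the union of $\sigma$ and this half,
\begin{equation*}
h(x)-|x|^2=\max\{k(x),\ k(x',0)+Mx_n\},
\end{equation*}
and the right-hand side is convex on $\mathbb{R}^n$. Since
(\ref{conv}) is a local condition, $h$ is admissible in
$\widetilde\Omega\setminus\bigcup_W\partial Q_W$. This set is a
neighborhood of $Z$.

Let $\{a,b\}\in V\times\HH$. Extend $b$ by zero. On $Q_W$, define $a$
as an $H^1(\mathbb{R}^n)$ extension of $a|_\sigma$ multiplied by a
cutoff which equals $1$ near $W$ and $0$ near $\partial Q_W$. The
extended pair belongs to $\HH_1\times\HH$ on $\widetilde\Omega$. By
Theorem \ref{main} it is reached at time $T$ by a solution
$\widetilde u$ of (\ref{wave}) on $\widetilde\Omega$.

A function $\psi\in V$ with $\psi|_{\Gamma_1}=0$, extended by zero,
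is a test function on $\widetilde\Omega$ that vanishes in $\omega$.
Hence $u=\widetilde u|_\Omega$ is a finite energy solution of
(\ref{bc}) with $f=\widetilde u|_{\Gamma_1}\in
C([0,T];L_2(\Gamma_1))$. Theorem \ref{bc_main} is proved.

\medskip

We turn to Theorem \ref{cat}. In a CAT(0) space every local geodesic
is a geodesic, and $d(o,\gamma(s))^2-s^2$ is convex along every
geodesic of unit speed \cite[Ch. II.1]{BH}. Near an interior point of
an inner wall, $\Omega$ is isometric to a neighborhood in the product
of a star graph and $\mathbb{R}^{n-1}$. Therefore a ray is a local
geodesic away from its reflections at $\Gamma$.

For (a) take $h=d(o,\cdot)^2$, so that $0\leqslant h\leqslant R^2$.
It remains to check (\ref{conv}) at a reflection from a boundary wall
that contains $o$. Segments in the interior of the adjacent cell are
geodesics, so by continuity $h(x)=|x-o|^2$ in this cell. This
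function is invariant under reflection in the wall. Hence
$h(\gamma(s))-s^2$ is affine near the reflection.

Thus (\ref{conv}) holds for all rays that do not meet $\Gamma_1$, and
Theorem \ref{bc_main} applies. Since $h$ is admissible in
$\Omega\setminus\Gamma_1$, Theorems \ref{main} and \ref{first_main}
apply to every open $\omega\supset\Gamma_1$ (shrink $\omega$ if it is
all of $\Omega$).

For (b) we may again assume that $\omega\ne\Omega$. Let $U$ be an
open neighborhood of $\Omega\setminus\omega$ which is disjoint from
$\Gamma$ and whose loops are contractible in $\Omega$. Each component
of $U$ lifts to the universal cover of $\Omega$, and this cover is
CAT(0) by the Cartan--Hadamard theorem \cite[Theorem II.4.1]{BH}. Fix
one lift of each component. Let $h(x)$ be the squared distance from
the lift of $x$ to a fixed point of the cover. Rays in $U$ lift to
geodesics, so $h$ is admissible in $U$, and Theorems \ref{main} and
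\ref{first_main} apply. Theorem \ref{cat} is proved.

\end{document}
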